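# THE PERIODICITY OF KNAPSACK FUNCTIONS OF TWO AND MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

> Gilmore and Gomory proved that a one-dimensional knapsack function is, from some point on, a linear function plus a periodic one. We extend this theorem to guillotine cutting in every dimension $d$, with no limit on the number of stages or of copies of a piece. The pieces have integer sides at most $u$ and nonnegative real values. Once one side of the stock passes a threshold, lengthening that side by one period adds exactly the value of the added slab, whatever the other sides may be. The threshold is explicit, though very large, and depends only on $d$ and $u$. It follows that a finite table determines the whole function, and that for fixed $d$ and $u$ and rational values the cutting problem is solvable exactly in polynomial time, with the stock dimensions written in binary. Examples show that no shorter period serves for all values, that no threshold polynomial in $u$ exists in two dimensions, and that the theorem is false without the guillotine restriction.

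A SHEET of material is to be divided into pieces of prescribed sizes. Each size has a value and may be produced in any quantity, and each cut must pass completely across the part being cut. The greatest value obtainable, regarded as a function of the dimensions of the sheet, is what GILMORE and GOMORY in reference 5 call a *knapsack function*. For one dimension they proved, as their Theorem 6, that $F(x+l)=F(x)+\Pi$ for all large $x$, where $l$ and $\Pi$ are the length and value of a piece of greatest value per unit length. For two dimensions they gave a characterization and algorithms, but no periodicity theorem. We prove one here for every dimension.

The $d$-dimensional problem is as follows. A *box* is a vector $x=(x_1,\dots,x_d)$ of positive integers. A *cut in direction $k$* divides $x$ into two boxes $x'$ and $x''$ with $x'_k+x''_k=x_k$, whose other sides are those of $x$. We are given boxes $l_i=(l_{i1},\dots,l_{id})$, $i=1,\dots,m$, called *pieces*, with real values $\Pi_i\ge0$. A *pattern* for $x$ is a division of $x$ into pieces by successive cuts, and $F(x)$ is the greatest total value of a pattern. Let $P_j$ be the least common multiple of $l_{1j},\dots,l_{mj}$, let $e_j$ be the $j$th unit vector, and let $x[j,p]$ be the box $x$ with its $j$th side replaced by $p$. Our main result, Theorem 5, is that

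$$F(x+P_je_j)=F(x)+F(x[j,P_j])\qquad\text{whenever } x_j\ge X, \tag{1}$$

where $X$ depends only on $d$ and on the longest side of a piece. In particular $X$ depends neither on the other sides of $x$ nor on the values. The latter point matters in column generation, where the pieces stay fixed while the values change.

For a rectangle $(L,W)$ and pieces $(l_i,w_i)$ the result has a simple form. Let $\rho=\max \Pi_i/(l_iw_i)$. Let $\sigma$ be the one-dimensional knapsack function with lengths $w_i$ and values $\Pi_i/l_i$, and $\tau$ the one with lengths $l_i$ and values $\Pi_i/w_i$. Then

$$F(L,W)=L\,\sigma(W)+W\,\tau(L)-\rho LW+g(L,W), \tag{2}$$

where $g$ is bounded, and is periodic in either variable once that variable reaches $X$.

Later work on periodicity has sharpened the one-dimensional threshold; see references 7 and 8. We claim no improvement of those bounds. Reference 6 gives a periodicity theorem for integer programs with several constraints, but there any two right-hand sides can be added, whereas two boxes can be joined only if all but one of their sides agree. The closest results we know in higher dimensions concern division without waste. References 3, 10, and 11 describe by divisibility conditions the large boxes that can be filled exactly, and reference 12 determines when all large rectangles can be filled by guillotine patterns. They do not determine the optimum for pieces of unequal value per unit area. Reference 2 finds the least waste in packing a large rectangle with copies of one rectangle, without the guillotine restriction. References 1 and 13 give polynomial algorithms for guillotine problems with two kinds of piece, such as one rectangle in its two orientations. For general pieces the exact methods known to us are refinements of the dynamic program of reference 5 (see references 4 and 9), with time bounds polynomial in the sides of the sheet rather than in their logarithms.

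In Section 1 we split $F$ into a part determined by knapsack functions of lower dimension and a remainder $g$. Section 2 contains the main inequality, from which the boundedness of $g$ follows. In Section 3 we prove the periodicity theorem. Section 4 gives examples showing its limits, and Section 5 applies it to computation.

Throughout, $u\ge2$ is an integer that no side of a piece exceeds. The unit cube is always one of the pieces; if it is not given, it is added with value 0 to represent waste. Pieces are not rotated, but rotation can be allowed by listing each orientation separately. We write $\|x\|$ for the longest side of $x$.

## 1. THE KNAPSACK FUNCTIONS OF THE CROSS SECTIONS

Let $N=\{1,\dots,d\}$. For $S\subseteq N$ write $x^S=\prod_{j\in S}x_j$, with $x^\emptyset=1$. Delete from every piece the sides with index in $S$, and give the resulting piece the value $\Pi_i/l_i^S$. Let $f_S$ be the knapsack function, of dimension $d-|S|$, defined by these pieces. We regard $f_S$ as a function of $x$ that does not depend on the sides with index in $S$. Thus $f_\emptyset=F$. In dimension zero a pattern is a single piece, so that $f_N=\rho=\max_i\Pi_i/l_i^N$. We write $f_j$ for $f_{\{j\}}$.

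For a cut in a direction outside $S$ we have the divide-in-two inequality of reference 5,

$$f_S(x)\ge f_S(x')+f_S(x''). \tag{3}$$

THEOREM 1. *If $S\subseteq T$, then $f_S(x)\le x^{T\setminus S}f_T(x)$. Equality holds if $P_j$ divides $x_j$ for every $j\in T\setminus S$.*

It is enough to treat $S=\emptyset$ and $T=\{j\}$, since the general case follows by deleting one side at a time. The function $x_jf_j(x)$ is additive under cuts in direction $j$, satisfies the divide-in-two inequality under the other cuts, and is at least $\Pi_i$ at $x=l_i$. By induction on the number of cuts it is at least the value of any pattern for $x$. This is the minimality argument of Theorem 1 of reference 5.

If $P_j$ divides $x_j$, take an optimal pattern for $f_j(x)$ and extend all its cuts through the length $x_j$. Each piece $i$ of the cross section becomes a column, which can be cut into $x_j/l_{ij}$ copies of $l_i$. This familiar construction (compare Lemma 2 of reference 12) has value $x_jf_j(x)$, and the theorem is proved.

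We now define

$$g_S(x)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\,x^{T\setminus S}f_T(x). \tag{4}$$

Like $f_S$, this function does not depend on the sides with index in $S$. By inclusion and exclusion,

$$f_S(x)=\sum_{T\supseteq S}x^{T\setminus S}g_T(x). \tag{5}$$

We call $g=g_\emptyset$ the *remainder* of $F$; then $g_S$ is the remainder of $f_S$. The case $S=\emptyset$ of (5) reads

$$F=H+g,\qquad\text{where}\quad H(x)=\sum_{T\ne\emptyset}x^Tg_T(x). \tag{6}$$

For $d=2$ this is (2).

A function $\varphi$ of boxes will be called *periodic from $X$* if, for each $j$, we have $\varphi(x+P_je_j)=\varphi(x)$ whenever $x_j\ge X$.

THEOREM 2. *Suppose that every $g_S$ with $S\neq\emptyset$ is periodic from a positive integer $X_*$. Then for $x_j\ge X_*$,*

$$g(x+P_je_j)-g(x)=F(x+P_je_j)-F(x)-P_jf_j(x)\ \ge\ 0. \tag{7}$$

When $x_j$ is increased by $P_j$, the terms of $H$ with $j\notin T$ do not change. The other terms increase by a total of $P_j\sum_{T\ni j}x^{T\setminus\{j\}}g_T(x)$, which is $P_jf_j(x)$ by (5). This proves the equality. The inequality follows from (3), since $P_jf_j(x)=F(x[j,P_j])$ by Theorem 1.

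Thus $g$ can only increase when a long side is lengthened by a period. We must show that it stops increasing.

## 2. A BOUND FOR THE REMAINDER

The idea of this section is most easily seen in two dimensions. Suppose that $\alpha(L)=\rho L-\tau(L)$ and $\beta(W)=\rho W-\sigma(W)$ take integer values. These functions are nonnegative, bounded, and subadditive. By Theorem 1, the value of a pattern falls short of $\rho LW$ by at least $\alpha(L)W$, and also by at least $\beta(W)L$. We want to show that it falls short by nearly the *sum* of these amounts.

Give the sheet $\alpha(L)$ 'vertical' tokens and $\beta(W)$ 'horizontal' tokens. When the length is cut, copy the horizontal tokens to both parts, and share out the vertical ones so that neither part has more than its own value of $\alpha$. Proceed symmetrically when the width is cut. Each vertical token ends in pieces of total width $W$, and each horizontal token in pieces of total length $L$. The shortfall of a piece pays for its tokens of either kind, though perhaps not for both kinds together. But a given vertical token and a given horizontal token end together in exactly one piece. Hence only boundedly many pieces are charged twice.

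In higher dimensions tokens can meet in unboundedly many pieces, and further tokens are needed to pay for these meetings. The general statement is the following, in which $\gamma=(d+5)^{2^d}$.

THEOREM 3. *Suppose that all the numbers $\Pi_i/l_i^S$ are integers, and let $n$ be an integer with $n\ge u^d$ and $n\ge\Pi_i$ for all $i$. Let $x$ be a box, and let $c_S$, $S\ne\emptyset$, be integers with $|c_S|\le n$ such that*

$$f_S(x)\le\sum_{T\supseteq S}c_T\,x^{T\setminus S}\qquad\text{for every } S\ne\emptyset. \tag{8}$$

*Then $F(x)\le\sum_{T\ne\emptyset}c_Tx^T+n^\gamma$.*

We first construct a finite supply of tokens that does not depend on $x$. Each token $t$ has a *type* $S(t)\subseteq N$ and a nonzero integer *weight* $w(t)$. A token of positive weight is a *credit*. All other tokens have weight $-1$ and are *debits*. An *$S$-crossing* is a nonempty set of at most $d$ tokens whose types all properly contain $S$ and have intersection exactly $S$.

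Take the subsets $S$ of $N$ in order of nonincreasing size. We maintain a number $M$, initially $n$, that bounds the total absolute weight of the tokens made so far. At the turn of $S$ we make the following tokens of type $S$:

- a credit $t_B$ of weight $2M^2$ for each $S$-crossing $B$;
- one further credit, of weight $n$;
- debits, whose number exceeds the total weight of these credits by $n$.

There are at most $M^d$ crossings, so the total absolute weight is now at most $4M+4M^{d+2}\le M^{d+5}$. We replace $M$ by $M^{d+5}$ and continue. At the end the total absolute weight is at most $n^\gamma$.

For a set $A$ of tokens and any box $x$, put

$$p_S(A,x)=\sum_{t\in A,\ S(t)\supseteq S}w(t)\,x^{S(t)\setminus S}.$$

Call $A$ *$S$-admissible for $x$* if the following two conditions hold.

(a) For every $T\supseteq S$ and every $T$-crossing $B\subseteq A$, the credit $t_B$ belongs to $A$.

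(b) For every $T$ properly containing $S$, we have $f_T(x)\le p_T(A,x)$.

These conditions involve only tokens whose types contain $S$. We shall prove the following assertion for every $S\ne N$ and every box $x$:

$$\textit{If $A$ is $S$-admissible for $x$ and has no debit of type $S$, then } f_S(x)\le p_S(A,x). \tag{9}$$

The proof is by downward induction on $|S|$ and, for fixed $S$, by induction on $x^{N\setminus S}$. We may discard the tokens whose types do not contain $S$. Consider an optimal pattern for $f_S(x)$.

Suppose first that the pattern is a single piece. Then $f_S(x)\le n$, and the sides of $x$ outside $S$ are at most $u$. Let $A^+$ consist of the tokens of $A$ whose types properly contain $S$, and let $M$ have the value it had at the turn of $S$. The tokens of $A^+$ contribute at least $-u^dM\ge-M^2$ to $p_S(A,x)$, and the other tokens of $A$ are credits. If $A^+$ contains an $S$-crossing, then (a) gives

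$$p_S(A,x)\ge2M^2-M^2\ge n\ge f_S(x).$$

If it contains none, then some $j\notin S$ belongs to the type of every token of $A^+$. Otherwise we could choose, for each $j\notin S$, a token of $A^+$ whose type omits $j$, and these tokens would form an $S$-crossing. For this $j$, Theorem 1 and (b) give

$$f_S(x)\le x_jf_{S\cup\{j\}}(x)\le x_j\,p_{S\cup\{j\}}(A,x)=p_S(A^+,x)\le p_S(A,x).$$

Suppose next that the pattern begins with a cut in a direction $k\notin S$, so that $f_S(x)=f_S(x')+f_S(x'')$. We distribute the tokens of $A$ to sets $A'$ and $A''$ that are $S$-admissible for $x'$ and $x''$. A token whose type contains $k$ goes to both sets. Every other token will go to exactly one. For any such distribution, comparison of the terms token by token gives

$$p_T(A',x')+p_T(A'',x'')=p_T(A,x)\qquad\text{if } k\notin T. \tag{10}$$

If $k\in T$, neither $f_T$ nor $p_T$ changes on passing to either part, and the conditions (a) and (b) for $T$ are inherited.

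The types $T\supseteq S$ with $k\notin T$ are treated in order of nonincreasing size. At the turn of $T$, all tokens of types properly containing $T$ have been placed, and (a) and (b) hold for those types in both parts. Every $T$-crossing $B$ has a member whose type omits $k$, so $B$ is contained in at most one of $A'$ and $A''$. If it is contained in one of them, then $t_B\in A$ by (a), and we put $t_B$ in that set. The remaining credits of type $T$ in $A$ are put in $A'$. Now (a) holds for $T$ in both parts.

If $T\ne S$, we must still place the debits of type $T$ in $A$; let their number be $D$. The sets $A'$ and $A''$ built so far are $T$-admissible and have no debit of type $T$. By (9) for $T$, the integers

$$r'=p_T(A',x')-f_T(x'),\qquad r''=p_T(A'',x'')-f_T(x'')$$

are nonnegative. Apply (10) to $A$ with its $D$ debits of type $T$ removed, and then use (3) and (b). This gives

$$r'+r''\ \ge\ p_T(A,x)+D-f_T(x)\ \ge\ D.$$

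We can therefore place the $D$ debits with at most $r'$ in $A'$ and at most $r''$ in $A''$. Then (b) holds for $T$ in both parts.

When all types have been treated, $A'$ and $A''$ are $S$-admissible and have no debit of type $S$. The induction on $x^{N\setminus S}$, together with (10), gives

$$f_S(x)=f_S(x')+f_S(x'')\le p_S(A',x')+p_S(A'',x'')=p_S(A,x).$$

This proves (9).

Now let $x$ be the box of the theorem. Let $A$ contain all the credits, no debit of type $\emptyset$, and, for each $S\ne\emptyset$, just enough debits of type $S$ to make the total weight of that type equal to $c_S$. The supply permits this because $|c_S|\le n$. Condition (a) holds since all credits are present, and (b) is (8). By (9) with $S=\emptyset$, $F(x)$ is at most $\sum_{T\ne\emptyset}c_Tx^T$ plus the weight of the credits of type $\emptyset$. That weight is at most $n^\gamma$, and Theorem 3 is proved.

By (5), the choice $c_S=g_S(x)$ satisfies (8) with equality. Under the assumptions of Theorem 3 on the values and on $n$, we therefore have

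$$g(x)\le n^\gamma\qquad\text{whenever } |g_S(x)|\le n \text{ for all } S\ne\emptyset. \tag{11}$$

## 3. PERIODICITY OF KNAPSACK FUNCTIONS IN ANY DIMENSION

The bound (11) requires integer values and grows with them. In this section we obtain from it a threshold that is the same for all real values. We begin with the boxes that cannot be shortened without decreasing $g$. They play a role like that of the source points of reference 5.

Assume the hypothesis of Theorem 2. Write $y\preceq x$ if, for every $j$, either $y_j=x_j$, or $X_*\le y_j<x_j$ and $P_j$ divides $x_j-y_j$. By Theorem 2, $y\preceq x$ implies $g(y)\le g(x)$.

Call $x$ *reducible in direction $j$* if $x_j\ge X_*+P_j$ and $g(x-P_je_j)=g(x)$. By (7), the last equation is equivalent to

$$F(x)\le F(x-P_je_j)+P_jf_j(x). \tag{12}$$

A box reducible in no direction is a *core*. Repeated reduction leads from any box $x$ to a core $y\preceq x$ with $g(y)=g(x)$, which we call a *core of $x$*. We shall use two observations.

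(A) If $y\preceq x$, $g(y)\ge g(x)$, and $y_j<x_j$, then $x$ is reducible in direction $j$. This holds because $y\preceq x-P_je_j\preceq x$.

(B) If $X\ge X_*$ and every core $y$ has $\|y\|\le X$, then $g$ is periodic from $X$. To see this, let $x_j\ge X$ and let $y$ be a core of $x+P_je_j$. Since $y_j\le x_j$, we have $y\preceq x\preceq x+P_je_j$, and $g$ takes the same value at the first and last of these boxes.

THEOREM 4. *Assume the hypothesis of Theorem 2. Let a core $x$ be cut into $x'$ and $x''$ with $F(x)=F(x')+F(x'')$, and let $y'$ and $y''$ be cores of $x'$ and $x''$. Then $\|x\|\le2\max(\|y'\|,\|y''\|)$.*

Let $k$ be the direction of the cut. If $x'$ were reducible in direction $k$, then (12) and (3) would give

$$F(x)\le F(x'-P_ke_k)+F(x'')+P_kf_k(x)\le F(x-P_ke_k)+P_kf_k(x),$$

and $x$ would be reducible. The same applies to $x''$. Hence $x_k=y'_k+y''_k$ by (A).

If $x'$ and $x''$ were both reducible in a direction $j\ne k$, then (12), with (3) for both $F$ and $f_j$, would give

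$$F(x)\le F(x'-P_je_j)+F(x''-P_je_j)+P_j\bigl(f_j(x')+f_j(x'')\bigr)\le F(x-P_je_j)+P_jf_j(x),$$

and again $x$ would be reducible. Hence $x_j=\max(y'_j,y''_j)$ by (A), and the theorem follows.

A box with $\|x\|>u$ is not a piece, so an optimal pattern for it begins with a cut. From any core we can therefore form a *chain* of cores

$$x^{(0)},x^{(1)},\dots,x^{(q)},\qquad \|x^{(a+1)}\|\ge\tfrac12\|x^{(a)}\|,\qquad\|x^{(q)}\|\le u, \tag{13}$$

in which $x^{(a+1)}$ is a core of one part of an optimal cut of $x^{(a)}$. No side increases along the chain, and the volume strictly decreases.

Define $X_1=u^2$ and, for $d\ge2$,

$$X_d=u\,2^{\Lambda},\qquad\text{where}\quad \Lambda=(X_{d-1}+u!)^{8d\gamma u^{2d}}. \tag{14}$$

These numbers increase with $d$. For fixed $d$, $X_d$ is at most a $d$-fold exponential of a polynomial in $u$. We can now prove the main theorem.

THEOREM 5. *Let $F$ be a $d$-dimensional guillotine knapsack function whose pieces have integer sides at most $u$ and nonnegative real values. Then its remainder $g$ is periodic from $X_d$. For every box $x$ with $x_j\ge X_d$,*

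$$F(x+pe_j)=F(x)+F(x[j,p]) \tag{15}$$

*holds for $p=P_j$, and more generally for every positive integer $p$ with $F(x[j,p])=pf_j(x)$.*

For $d=1$ we may take $p$ to be the length of a densest piece, and (15) is then Theorem 6 of reference 5.

We prove the assertion about $g$ by induction on $d$. The case $d=1$ is a classical exchange argument. Let a densest piece have length $l$. Among any $l$ other pieces, some nonempty collection has total length divisible by $l$ and can be replaced without loss by copies of the densest piece. So some optimal pattern has fewer than $l$ other pieces, and $F(x)=F(x-l)+\rho l$ for $x\ge u^2$. Hence $g(x)=F(x)-\rho x$ is periodic from $u^2$.

Let $d\ge2$. Of several pieces of the same shape only the most valuable matters, so we may assume $m\le u^d$. Put $X_*=X_{d-1}$ and $Y=X_*+u!$. By induction, the hypothesis of Theorem 2 holds with this $X_*$ for *every* vector of values $\Pi\ge0$. Call a box *small* if its sides are at most $Y$. For every box $x$ there is a small box $y\preceq x$, chosen independently of $\Pi$, and it satisfies

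$$g_S(x)=g_S(y)\quad(S\ne\emptyset),\qquad g(x)\ge g(y). \tag{16}$$

As is usual in parametric programming, we divide the space of values into cones. For small $y$ and $T\ne\emptyset$, the quantity $P_1\cdots P_d\,f_T(y)$ is the maximum of finitely many linear forms in $\Pi$, one for each pattern. Their coefficients are integers between $0$ and $Y^{2d}$, since a pattern has at most $Y^d$ pieces and each $P_j\le Y$. The hyperplanes on which two different forms agree divide the orthant $\Pi\ge0$ into finitely many closed polyhedral cones, and on each cone all these $f_T(y)$ are linear in $\Pi$. By (4), (6), and (16), *$H(x)$ is linear in $\Pi$ on each cone, for every box $x$.*

An extreme ray of one of these cones is determined by $m-1$ independent equations with integer coefficients of absolute value at most $Y^{2d}$. By Cramer's rule it contains a nonzero integer vector with entries at most $(m-1)!\,Y^{2d(m-1)}\le Y^{3d(m-1)}$. Multiplying by $P_1\cdots P_d$, we obtain a generator of the ray with entries at most $Y^{3dm}$, for which all the numbers $\Pi_i/l_i^S$ are integers.

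Now fix the given values $\Pi$. By Carathéodory's theorem,

$$\Pi=\sum_r\lambda_r\Pi^{(r)},\qquad\lambda_r\ge0,$$

where the $\Pi^{(r)}$ are at most $m$ such generators of a single cone. A superscript $(r)$ on a function will mean that it is formed with the values $\Pi^{(r)}$.

At a small box, each term of (4) for the values $\Pi^{(r)}$ has absolute value at most $Y^d\,Y^{3dm}$, and there are at most $2^d$ terms. Thus $|g_S^{(r)}|\le n$ on small boxes for every $S$, where $n=Y^{5dm}$. By (16) and (11), the integers $g^{(r)}(x)$ satisfy

$$-n\le g^{(r)}(x)\le n^\gamma\qquad\text{for every box } x. \tag{17}$$

Define

$$s(x)=\sum_r\lambda_rF^{(r)}(x)-F(x)=\sum_r\lambda_rg^{(r)}(x)-g(x). \tag{18}$$

The two expressions agree because $H(x)$ is linear on the cone. Also $s(x)\ge0$, since a pattern that is optimal for $\Pi$ is worth at most $F^{(r)}(x)$ at the values $\Pi^{(r)}$.

We claim that $s$ does not increase along a chain (13) formed with the values $\Pi$. If $F(x)=F(x')+F(x'')$ for a cut of $x$, the first expression in (18) and the inequality (3) for each $F^{(r)}$ give

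$$s(x)\ge s(x')+s(x'')\ge s(x').$$

If $y'$ is a core of $x'$, then $g(y')=g(x')$, while $g^{(r)}(y')\le g^{(r)}(x')$ for each $r$ by Theorem 2. The second expression in (18) then gives $s(y')\le s(x')$. The same argument applies to $x''$, and the claim follows.

Give each box $x$ a *label* that records the following information: the sides $x_j$ that are less than $X_*$; the residues modulo $P_j$ of the sides $x_j$ that are at least $X_*$; and the integers $g^{(r)}(x)$. By (17), the number of labels is at most

$$Y^d(2n^\gamma+1)^m\le Y^{d+2m+5d\gamma m^2}\le\Lambda.$$

Suppose that a member $x$ of a chain and a later member $y$ had the same label. Then $y\preceq x$ and $y\ne x$. Since $s(y)\le s(x)$ and $g^{(r)}(y)=g^{(r)}(x)$ for every $r$, equation (18) gives $g(y)\ge g(x)$. By (A), $x$ would be reducible, although it is a core.

A chain therefore has at most $\Lambda$ members. By (13), every core has longest side at most $u2^\Lambda=X_d$, and by (B), $g$ is periodic from $X_d$. This completes the induction.

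Equation (15) for $p=P_j$ now follows from (7) and Theorem 1. Finally, let $F(x[j,p])=pf_j(x)$, and pass from $x$ to $x+pP_je_j$ in $P_j$ steps of length $p$. By (3), each step adds at least $pf_j(x)$ to $F$. By the case already proved, the total increase is exactly $pP_jf_j(x)$. So every step adds exactly $pf_j(x)$, and Theorem 5 is proved.

In particular, all the $g_S$ take only finitely many values. By (6), when all sides are at least $X_d$, the function $F$ is a polynomial of degree at most one in each side, with periodic coefficients.

## 4. KNAPSACK FUNCTIONS THAT SHOW THE LIMITS OF THEOREM 5

We consider in turn the period, the threshold, and the restriction to guillotine cuts.

No period shorter than $P_j$ serves for all values. Give piece $i$ the value 1 and the others the value 0, and let $x$ agree with $l_i$ except in direction $j$. Then $F(x)=\lfloor x_j/l_{ij}\rfloor$. Taking $x_j\equiv-1\pmod{l_{ij}}$, we see that (15) holds for all large $x_j$ only if $l_{ij}$ divides $p$. A period that serves for all values is therefore a multiple of $P_j$.

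In one dimension the threshold $u^2$ suffices. In two dimensions no polynomial does.

THEOREM 6. *For infinitely many $u$ there is a list of $O(\log u)$ rectangles with sides at most $u$, each valued at its area and with waste valued at 0, for which the equation in (1), with $j=1$, fails at a sheet of length at least $u^{(1-o(1))\log_2u}$.*

Let $k$ be large. By Chebyshev's estimates there are distinct primes $p_0,\dots,p_k$ between $2^k$ and $2^{k+1}$. Put

$$b=k2^k,\qquad W=kb+2^k-1,\qquad Q=p_1\cdots p_k.$$

The pieces are $(p_0,W)$ and $(p_i,\,b+2^{i-1})$ for $i=1,\dots,k$. We may take $u=W$, and $P_1=p_0Q$.

In a pattern for $(L,W)$ without waste, each column of unit length meets pieces whose widths sum to $W$. If it does not meet piece 0, it meets exactly $k$ pieces, because $(k-1)(b+2^{k-1})<W<(k+1)b$. The only way to write $2^k-1$ as a sum of $k$ powers of two is its binary expansion, so the column meets each of the pieces $1,\dots,k$ once. The number of such columns is therefore divisible by each of $p_1,\dots,p_k$, and the number of other columns is divisible by $p_0$.

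Conversely, both $(Q,W)$ and $(p_0,W)$ can be cut without waste. Thus $F(L,W)=LW$ exactly when $L$ is a nonnegative integer combination of $p_0$ and $Q$. By Sylvester's formula, the largest integer that is not such a combination is $L=p_0Q-p_0-Q$. For this $L$,

$$F(L+P_1,W)=(L+P_1)W>F(L,W)+F(P_1,W).$$

Since $L\ge2^{k^2}$ and $\log_2u=k+O(\log k)$, the theorem follows.

Reference 5 also defines a function $G(L,W)$, the greatest value of an arbitrary division of the rectangle into pieces, not necessarily by guillotine cuts. For division without waste, the guillotine restriction makes no difference on large rectangles, as is deduced in reference 12 from the results of Barnes. For optimal values the situation is different.

THEOREM 7. *Let the pieces be $(2,2)$ with value 4, $(3,1)$ with value 2, and $(1,1)$ with value 0. There are no positive integers $p$ and $X$ such that $G(L+p,W)=G(L,W)+G(p,W)$ for all $L,W\ge X$. Nor does $G$ agree on all large rectangles with any polynomial having periodic coefficients.*

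Call the pieces $(3,1)$ and $(1,1)$ *odd*. The value of a division is $LW$ less the number of its odd pieces. If $L$ is odd, every unit row contains an odd piece. If $W$ is odd, every unit column meets one. Therefore

$$G(L,W)\le LW-W\quad(L\text{ odd}),\qquad G(L,W)\le LW-L/3\quad(W\text{ odd}). \tag{19}$$

The first bound is attained when $L=2k+1$ and $W\ge L$ is odd. For $i=0,\dots,k-1$, place odd pieces at

$$[2i,2i+3]\times[2i,2i+1]\qquad\text{and}\qquad[2i+2,2i+3]\times[2i+1,2i+2],$$

and fill $[2i+3,L]\times[2i,2i+2]$ and $[0,2i+2]\times[2i+1,2i+3]$ with pieces $(2,2)$. One more unit square, at $[2k,L]\times[2k,L]$, completes the square of side $L$. The remaining rectangle $(L,W-L)$ is filled with pieces $(2,2)$ and one column of unit squares. Each row now contains exactly one odd piece.

Given $p$ and $X$, take odd numbers $L\ge X$ and $W\ge L+2p$. Then $G(L+2p,W)-G(L,W)=2pW$, whereas $2G(p,W)<2pW$ by (19). This proves the first assertion. For the second, we may take the period to be even. On a residue class of odd $L$ and $W$, the polynomial would equal $LW-W$ for all large $L\le W$, and hence identically. This contradicts (19) when $L>3W$, and the theorem is proved.

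For these pieces and odd $L$, formula (2) gives $F(L,L)=L^2-4L/3+O(1)$, while $G(L,L)=L^2-L$. The diagonal of odd pieces serves the rows and the columns at once. Theorem 3 shows that guillotine patterns can gain only a bounded amount in this way.

## 5. COMPUTATION OF THE KNAPSACK FUNCTIONS OF SECTION 3

Periodicity allows $F$ to be recovered from a finite table.

THEOREM 8. *Suppose that all the $g_S$, including $g$, are periodic from $X$, as they are for $X=X_d$. Given a box $x$, let $y_j=x_j$ if $x_j<X$, and otherwise let $y_j$ be the integer with $X\le y_j<X+P_j$ that is congruent to $x_j$ modulo $P_j$. Then*

$$F(x)=\sum_{S\subseteq N}(x-y)^Sf_S(y). \tag{20}$$

By (6) and periodicity, $F(x)=\sum_Tx^Tg_T(y)$. Substitute $x^T=\sum_{S\subseteq T}(x-y)^Sy^{T\setminus S}$ and apply (5) at $y$. This gives (20).

The formula also describes an optimal pattern. Divide each side $x_j$ into $y_j$ and $x_j-y_j$, obtaining at most $2^d$ nonempty blocks. Consider the block with sides $x_j-y_j$ for $j\in S$ and $y_j$ for $j\notin S$. The construction in Theorem 1, applied to an optimal pattern for $f_S(y)$, gives this block the value of the term $S$ in (20). In two dimensions there is a corner of bounded size, two strips each cut in two stages, and one block filled with a densest piece. Since $y$ is bounded, it follows that *a number of stages depending only on $d$ and $u$ suffices for exact optimality, for all stock sizes and all values.*

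It is not necessary to tabulate as far as the bound (14) if periodicity sets in earlier. Theorem 4 supplies a stopping rule, which corresponds to the one-dimensional terminating step-off of reference 5.

**Algorithm A (Terminating Tabulation)**

I. Apply the algorithm in lower dimensions to obtain the functions $f_S$, $S\ne\emptyset$, and an integer $X_*$ from which all their remainders are periodic. For $d=1$ take $X_*=1$; for $d=2$ one may take $X_*=u^2$. Let $Z=\max(u,X_*)$.

II.
1. Compute $F(x)$ for $\|x\|\le2Z$, in order of increasing volume, as the largest of the values $\Pi_i$ with $l_i=x$ and the sums $F(x')+F(x'')$ over the cuts of $x$.
2. Using (12), test whether some core has $Z<\|x\|\le2Z$. If so, double $Z$ and go to II.1. Otherwise let $X=Z$ and go to III.

III. Extend the tables of all the $f_S$, including $F$, to the boxes $y$ with $y_j<X+P_j$ for all $j$. Obtain any required $F(x)$ from (20).

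To justify the stopping rule, suppose that some core has $\|x\|>2Z$. In its chain (13), the first member with longest side at most $2Z$ has longest side greater than $Z$, and step II.2 would find it. Thus when III is reached, every core has $\|x\|\le X$. By (B), $g$ is periodic from $X$, and Theorem 8 applies.

By Theorem 5, every core has $x_j<\max(X_*,X_d)+P_j$. Induction on $d$ therefore shows that the algorithm stops with $X$ bounded in terms of $d$ and $u$. Once repeated shapes are removed, the number of arithmetic operations needed to prepare the tables depends only on $d$ and $u$, and each value $F(x)$ then takes $O(d2^d)$ operations. For rational values, the running time is a function of $d$ and $u$ times a polynomial in the binary length of the data. In other words, the problem is fixed-parameter tractable in the dimension and the longest side of a piece.

## 6. CONCLUSIONS

The periodicity theorem of reference 5 holds for guillotine knapsack functions of every dimension, with one threshold for all values and all cross sections of the stock. The period $P_j$ is the least that serves for all values, and the guillotine restriction cannot be removed.

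The true size of the threshold remains open. In two dimensions we have shown that its worst case lies between $u^{(1-o(1))\log_2u}$, for infinitely many $u$, and a double exponential of a polynomial in $u$. Algorithm A can stop well before the upper bound, but we have made no computational trials, and its usefulness on industrial problems remains to be examined.
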